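# A Universal Smoothing Scheme for Certified Robustness to Backdoor Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified poisoning defenses randomize the training set by subsampling records and noising their features and labels. Existing frameworks can certify these combinations, but do not say which one to use. We show that a single scheme, Gaussian noise with a random variance, is nearly optimal for all tasks at once. Fix an $\ell_p$ threat model and take any subsampling rate, coordinate-wise feature noise, label noise and base learner. Our scheme has a base learner that reproduces the resulting vote probabilities and certifies the same number of poisoned records, up to a polylogarithmic factor. Gaussian noise of a fixed variance can fall short by a factor nearly linear in the size of the training set. Against noises that couple the $d$ features, our scheme loses a further factor $d^{\max(1,2/p)}$, which no scheme can avoid for $p\le2$. The proof extends the comparison between noisy channels and erasure channels to inputs with a metric.

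## 1 Introduction

An attacker who alters a few training records can control the predictions of a learned model. Randomized smoothing defends against this by training many models on randomized copies of the data and taking a vote. The copies may be produced by subsampling (Jia et al., 2021), feature noise (Weber et al., 2023), label flipping (Rosenfeld et al., 2020), or a combination (Zhang et al., 2022). Rose and Oprea (2026) recently gave one certification procedure for these combinations. Their attacker is limited both in how many records it changes and in how far it moves each one.

Rose and Oprea leave open the structure of optimal noising schemes, and in particular the tradeoff between subsampling and noise. The difficulty is that the certificate is only half of the problem. Stronger randomization improves it, but the information lost depends on the task and on the learner. One might therefore expect each task to need its own scheme.

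We ask: *is there one scheme that is nearly as good as any other, on every task and for every base learner?* We show that there is. Instead of choosing between a few clear records and many blurred ones, the defender can draw a random precision for each record and each feature. This supplies every point of the tradeoff at once.

**Contributions.** We give an explicit one-parameter scheme that simulates every combination of subsampling and coordinate-wise noise, with a polylogarithmic loss in certified radius (Theorem 4.1). We show that Gaussian noise of fixed variance cannot do this (Theorem 5.1). For arbitrary per-record noise and $1\le p\le2$, we determine the best possible loss up to logarithms (Theorem 5.2). Finally, when poisoned records are unconstrained, we show that noise improves on subsampling by at most a logarithm of the ensemble size, and that this is tight (Theorem 5.3). The results are information-theoretic: we prove that the simulating learner exists, but not that it is efficient.

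## 2 Background and related work

**Certifying a given scheme.** Cohen et al. (2019) and Dvijotham et al. (2020) derive certificates from hypothesis testing and from $f$-divergences. Rose and Oprea (2026), Saxena et al. (2026) and Delattre et al. (2026) handle composite mechanisms. These works analyze a scheme once it has been chosen.

**Choosing the noise.** For test-time attacks, Yang et al. (2020), Kumar et al. (2020) and Blum et al. (2020) relate the certified radius to the magnitude of the noise. We instead compare schemes by what can be learned from their output. Hanneke et al. (2022) show that partitioning and voting has the optimal worst-case rate for VC classes under unconstrained poisoning. Our comparison holds task by task and covers bounded perturbations. The closest guarantee in spirit is the universally optimal private mechanism of Ghosh et al. (2009) for a counting query. Brenner and Nissim (2010) show that this exact form of universality fails for more general queries.

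**Comparison of channels.** We use the less noisy order of Körner and Marton (1977), in a quadratic form related to the $\chi^2$ characterization of Makur and Polyanskiy (2018). Polyanskiy and Wu (2017) show that this order tensorizes, and that a channel is dominated by the erasure channel whose survival probability is its contraction coefficient. Ordentlich and Polyanskiy (2022) relate that coefficient to the Hellinger diameter. Together these give the one-level case of our Theorem 4.2. They do not help for feature noise on $\mathbb R$, whose Hellinger diameter is typically maximal.

**Random precision.** Precisions of the form $1/U$ with $U$ uniform appear in the precision sampling of Andoni et al. (2011). Randomly truncated telescoping sums appear in Rhee and Glynn (2015). Both ideas inform our construction.

## 3 Problem statement and preliminaries

### 3.1 Learning setup

A record is a pair $z=(x,y)\in\mathbb R^d\times[C]$. An input $w=(S,x_{\rm te})$ consists of $n$ records and a test point.

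A *scheme* $\mathcal M=(\Pi,\phi)$ draws indices from $\Pi$ and passes each drawn record independently through a Markov kernel $\phi$ with values in a standard Borel space. Here $\Pi$ is either Poisson subsampling at rate $q\le1$, or bagging with replacement with $k=qn\le n$ draws. Poisson subsampling with $q=1$ keeps every record.

The scheme is *coordinate-wise* if $\phi$ applies one kernel $\phi_{\mathcal X}$ to each feature and another kernel to the label, all independently. These kernels are arbitrary. They need not be additive or have densities.

The test point is randomized by a separate kernel, the *test noise*. A *base learner* $G$ maps the drawn indices, the noised records and the noised test point to a probability vector on $[C]$. Its expectation $\overline G_{\mathcal M}(w)$ is the *vote vector*, and the class with the largest vote is predicted.

### 3.2 Threat model

We use the threat vector $(m,\varepsilon_{\rm f},\varepsilon_{\rm l},\varepsilon_{\rm te})$ of Rose and Oprea, with $1\le p\le\infty$ and $\varepsilon_{\rm l}\in\{0,1\}$. Two records are *adjacent*, written $z\sim z'$, if $\|x-x'\|_p\le\varepsilon_{\rm f}$ and, when $\varepsilon_{\rm l}=0$, also $y=y'$. The attacker replaces at most $m\le n$ records by adjacent ones and moves the test point by at most $\varepsilon_{\rm te}$. We take $\varepsilon_{\rm te}=0$ until Section 5.2.

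### 3.3 Certified robustness

**Definition 3.1 (Certificate).** Let $0<\theta_b<\theta_a\le1-\theta_b$. A scheme *certifies $m$ records at* $(\theta_a,\theta_b)$ if the following holds for every input and base learner: whenever class $c$ has vote at least $\theta_a$ and every other class has vote at most $\theta_b$, class $c$ remains a top class under every attack.

This is the strongest data-independent certificate based on $(\theta_a,\theta_b)$. It is at least as strong as those instantiated by Rose and Oprea, whose joint convexity bound remains valid when indices are released. We write $\Lambda=\ln(1/\theta_b)$. Clopper–Pearson bounds from $N$ votes, with failure probability at most $1/e$, have $\theta_b\ge1-e^{-1/N}$. Hence $\Lambda\le\ln 2N$.

Let $H^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$. We use the following standard facts.

- $H$ is a metric, and $H^2\le\mathrm{TV}\le\sqrt2H$.
- $1-H^2$ is multiplicative over products, so $H^2$ is subadditive.
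- $H^2$ averages over any released randomness that is independent of the input.
- $H^2(\mathcal N(0,s^2),\mathcal N(t,s^2))=1-e^{-t^2/8s^2}$.

Define
$$h(\phi)=\sup_{z\sim z'}H^2(\phi(z),\phi(z')),\qquad \operatorname{cost}(\mathcal M)=q\,h(\phi).$$

**Lemma 3.1 (Cost and radius).**

1. If $\mathcal M$ certifies $m$ records at $(\theta_a,\theta_b)$, then $\operatorname{cost}(\mathcal M)\le\Lambda/m$.
2. An attack on $m$ records changes each vote by at most $\sqrt{2m\operatorname{cost}(\mathcal M)}$.

The proof is in Appendix A.1.

**Definition 3.2 (Simulation).** A scheme $\mathcal M'$ *$\gamma$-simulates* $\mathcal M$ if, for every test noise, every base learner $G$ and every finite set $\mathcal W_0$ of inputs, some base learner $G'$ with the same test noise satisfies
$$\|\overline{G'}_{\mathcal M'}(w)-\overline G_{\mathcal M}(w)\|_\infty\le\gamma\qquad\text{for all }w\in\mathcal W_0 .$$

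None of our bounds depends on $|\mathcal W_0|$. One may take all inputs representable in machine precision, so that one $G'$ serves every data distribution. The attacker is not confined to $\mathcal W_0$.

## 4 Methodology

### 4.1 Robust learning procedure

Assume $0<\varepsilon_{\rm f}<\infty$. Put $p_*=\min(p,2)$ and $\varepsilon_*=\varepsilon_{\rm f}\,d^{1/p_*-1/p}$, so that adjacent records satisfy $\|x-x'\|_{p_*}\le\varepsilon_*$. Define
$$\sigma(u)=\begin{cases}0,&u<1/d,\\ \varepsilon_*u^{1/p_*},&1/d\le u\le1,\\ \varepsilon_*\sqrt u,&u>1.\end{cases}$$

**Randomized mechanism.** For $M\ge1$, the scheme $\mathcal U_M$ keeps every index and processes each record $(x,y)$ as follows.

1. Draw and release independent uniform variables $U_0,\dots,U_{d+1}\in[0,1]$. Put $A=MU_0$.
2. If $A\le1$, release the record unchanged.
3. Otherwise release $x_i+\sigma(AU_i)Z_i$ for $i\le d$, with independent standard normal $Z_i$. Release $y$ if $\varepsilon_{\rm l}=0$ or $AU_{d+1}\le1$, and a blank if not.

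**Worked example.** For $p=2$, feature $i$ receives variance $M\varepsilon_{\rm f}^2U_0U_i$, with very small values rounded to zero. For $\varepsilon_{\rm f}\le s\le\sqrt M\varepsilon_{\rm f}$, a record has all its noise scales at most $s$ with probability at least $s^2/(M\varepsilon_{\rm f}^2)$. Subsampling at rate $q$ with Gaussian noise of scale $s$ has cost of order $q\varepsilon_{\rm f}^2/s^2$. Thus $\mathcal U_M$ contains every such pair $(q,s)$ of cost about $1/M$. The variables $U_i$ do the same for individual features.

### 4.2 Simulating other schemes: overview

**Theorem 4.1 (Universality).** Let $1\le M\le n$ and $0<\gamma<1$. Put $L=\ln(e\,nd/\gamma)$, $\kappa=d^{2/p_*}$ and $c_0=10^{-6}$.

1. $\operatorname{cost}(\mathcal U_M)\le3L^2/M$.
2. $\mathcal U_M$ $\gamma$-simulates every coordinate-wise scheme of cost at most $c_0\gamma^2/(ML^2)$.
3. $\mathcal U_M$ $\gamma$-simulates every scheme of cost at most $c_0\gamma^2/(\kappa ML^2)$.

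**Corollary 4.1 (Certified radius).** Suppose a coordinate-wise scheme certifies $m$ records at some $(\theta_a,\theta_b)$, and put $M=\max\{1,c_0\gamma^2m/(\Lambda L^2)\}$. For every $G$ and $\mathcal W_0$ there is a learner $G'$ for $\mathcal U_M$ with the following property. At each $w\in\mathcal W_0$ where the top two votes of $G$ differ by more than $4\gamma$, the learner $G'$ predicts the same class and is certified for
$$m'=\left\lfloor\frac{c_0\,\gamma^4\,m}{6\,\Lambda L^4}\right\rfloor$$
records. For a general scheme, the same holds with $m/\kappa$ in place of $m$.

*Proof.* If $M=1$, all records are released and $m'=0$. Otherwise Lemma 3.1(1) and Theorem 4.1 give a learner whose votes are within $\gamma$ of those of $G$. By Lemma 3.1(2), an attack on $m'$ records moves each vote by at most $\sqrt{6m'L^2/M}\le\gamma$. ∎

**Core challenge.** In general, the competitor's noisy data cannot be generated from the output of $\mathcal U_M$. For example, binary labels flipped with probability $(1-\beta)/2$ have cost of order $\beta^2$, but generating them requires seeing a $\beta$ fraction of the true labels. We therefore compare how accurately the two outputs allow a quantity to be estimated.

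### 4.3 Comparing channels

Write $\operatorname{mmse}(\Theta\mid Y)=\mathbb E(\Theta-\mathbb E[\Theta\mid Y])^2$.

**Definition 4.1.** For kernels $V,W$ with a common input space, write $V\succeq W$ if
$$\operatorname{mmse}(g(X)\mid V(X))\le\operatorname{mmse}(g(X)\mid W(X))$$
for every finitely supported $X$ and every real function $g$.

**Lemma 4.1 (Products).** Let $X=(X_1,\dots,X_r)$ be finitely supported, let $\Xi$ be any random element, and let $\Theta$ be a bounded function of $(X,\Xi)$. Suppose $V_i\succeq W_i$ for all $i$, with all kernels acting independently given $(X,\Xi)$. Then
$$\operatorname{mmse}(\Theta\mid\Xi,(V_i(X_i))_i)\le\operatorname{mmse}(\Theta\mid\Xi,(W_i(X_i))_i).$$

*Proof.* Replace one kernel at a time. Let $\Xi'$ consist of $\Xi$ and all outputs except the $i$th, and let $Y$ be the $i$th output. With $g=\mathbb E[\Theta\mid X_i,\Xi']$,
$$\operatorname{mmse}(\Theta\mid\Xi',Y)=\operatorname{mmse}(\Theta\mid\Xi',X_i)+\operatorname{mmse}(g\mid\Xi',Y).$$
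Apply $V_i\succeq W_i$ to the last term, conditionally on $\Xi'$. ∎

The main tool is the following comparison. It says that a channel is dominated by revealing the input at a random resolution, provided each resolution occurs often enough.

**Theorem 4.2 (Ladder comparison).** Let $W$ be a kernel. Let $Y_0,\dots,Y_J$ be jointly random observations of its input $x$, with $Y_J=x$. Suppose that for each $j<J$, the observations $Y_0,\dots,Y_j$ determine a set that almost surely contains $x$, and that any $x',x''$ in this set satisfy $H^2(W(x'),W(x''))\le\omega_j$.

Let $T\in\{0,\dots,J\}$ be independent of the input and the observations, with $\pi_j=\Pr[T\ge j]>0$. If
$$\pi_j\ge\min\{1,\,8J\omega_{j-1}\}\qquad(1\le j\le J),$$
then the kernel $V$ that releases $(T,Y_0,\dots,Y_T)$ satisfies $V\succeq W$.

*Proof.* Fix $X$ and $g$, and let $\|\cdot\|$ denote the $L^2$ norm. Put $u=\mathbb E[g(X)\mid W(X)]$. Let $f(x)$ and $v(x)$ be the mean and variance of $u$ under $W(x)$. Then
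$$\|u\|^2=\mathbb E[g(X)f(X)]\qquad\text{and}\qquad\|u\|^2=\|f\|^2+\mathbb Ev(X).\tag{1}$$

We first prove a standard inequality of Cramér–Rao type. Let $\mu,\mu'$ be densities of $W(x),W(x')$. Put $\delta=f(x)-f(x')$ and $a=(f(x)+f(x'))/2$. Since
$$\delta=\int(u-a)(\sqrt\mu+\sqrt{\mu'})(\sqrt\mu-\sqrt{\mu'}),$$
Cauchy–Schwarz gives $\delta^2\le4H^2\,(v(x)+v(x')+\delta^2/2)$, where $H^2=H^2(W(x),W(x'))$. Hence
$$\delta^2\le8H^2\,(v(x)+v(x'))\qquad\text{if }H^2\le1/4.\tag{2}$$

Let $f_j$ and $g_j$ be the conditional expectations of $f(X)$ and $g(X)$ given $Y_0,\dots,Y_j$. Put $\Delta f_j=f_j-f_{j-1}$ and $\Delta g_j=g_j-g_{j-1}$, with $f_{-1}=g_{-1}=0$.

Suppose $\pi_j<1$. Then $j\ge1$ and $\omega_{j-1}<1/8$. Let $X'$ be a conditionally independent copy of $X$ given $Y_0,\dots,Y_{j-1}$. Both lie in the set determined by these observations, so (2) gives
$$\|\Delta f_j\|^2\le\|f(X)-f_{j-1}\|^2=\tfrac12\mathbb E(f(X)-f(X'))^2\le8\omega_{j-1}\mathbb Ev(X)\le\frac{\pi_j}{J}\,\mathbb Ev(X).$$
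Martingale increments are orthogonal, so by (1),
$$\sum_j\frac{\|\Delta f_j\|^2}{\pi_j}\le\|f\|^2+\mathbb Ev(X)=\|u\|^2.$$
Orthogonality also gives $\|\mathbb E[g(X)\mid V(X)]\|^2=\sum_j\pi_j\|\Delta g_j\|^2$. Using (1) and Cauchy–Schwarz once more,
$$\|u\|^2=\sum_j\mathbb E[\Delta g_j\,\Delta f_j]\le\|\mathbb E[g(X)\mid V(X)]\|\;\|u\|.$$
Thus the conditional expectation of $g(X)$ has at least as large a norm under $V$ as under $W$, which is the claim. ∎

### 4.4 From channels to base learners

Definition 4.1 concerns one prior at a time. A minimax argument turns it into a single learner for all inputs.

**Lemma 4.2 (Transfer).** Let $\mathcal M=(\Pi,\phi)$ be a scheme, let $0<\gamma<1$, and put $R=\lceil6/\gamma^2\rceil$. There is a nonnegative integer random variable $D$ with $\mathbb ED\le10Rq$ for which the following holds.

Let $W$ release $D$ and $D$ independent draws from $\phi(z)$. Suppose that a post-processing of a kernel $V$ is, on every record, within total variation $1/(nR)$ of a kernel $\widetilde V\succeq W$. Then applying $V$ to every record $\gamma$-simulates $\mathcal M$.

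We prove this in Appendix A.2 and deduce Theorem 4.1 in Appendix A.3. For part 2 of that theorem, we build a ladder for each feature separately. This is why the dimension enters only through $L$.

## 5 Applications

The lower bounds in this section are proved in Appendix B.

### 5.1 $\ell_p$ feature adversaries

Corollary 4.1 covers bagging with Gaussian, Laplace, uniform or any other coordinate-wise noise. The converse simulation fails badly for the standard Gaussian scheme.

**Theorem 5.1 (A fixed variance is not enough).** Let $d=1$, $\varepsilon_{\rm f}=1$ and $\varepsilon_{\rm l}=0$. For every large $n$ there is a finite set of inputs, each with a designated class, such that:

1. Some $\mathcal U_M$ and base learner predict all these classes and certify $\Omega(n/\log^4n)$ records on each input.
2. Any scheme with Gaussian noise of fixed variance that gives each designated class a vote of at least $2/3$ certifies only $O(\Lambda\log^2n)$ records.

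Noise that couples the features can be tailored to a task, and no single scheme can match all such noises without a loss in the dimension.

**Theorem 5.2 (The dimension factor is necessary).** Let $1\le p\le2$, let $d$ exceed an absolute constant, and let $h>0$. Any scheme that $\tfrac14$-simulates all schemes of cost at most $h$ has cost $\Omega(\min\{1,d^{2/p}h\})$.

For these $p$, Theorem 4.1(3) is therefore optimal up to logarithms among all schemes.

### 5.2 Label flipping and backdoor adversaries

**Backdoors.** In Corollary 4.1, let $a$ and $b$ be the top two votes of $G$ at $w$. Suppose the test noise alone certifies radius $\varepsilon_{\rm te}$ from the bounds $(a-2\gamma,b+2\gamma)$. Then $G'$ is robust to the joint threat $(m',\varepsilon_{\rm f},\varepsilon_{\rm l},\varepsilon_{\rm te})$. Indeed, after the training attack its votes at the clean test point are within $2\gamma$ of those of $G$. The test certificate then applies to the classifier obtained by averaging $G'$ over the training randomness.

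**When does noise help?** If the attacker can replace records arbitrarily, the ladder needs only one level.

**Theorem 5.3 (Noise versus subsampling).** Let $\varepsilon_{\rm f}=\infty$ and $\varepsilon_{\rm l}=1$.

1. Every scheme $\mathcal M$ of positive cost is $\gamma$-simulated by noise-free Poisson subsampling at rate $\min\{1,560\operatorname{cost}(\mathcal M)/\gamma^2\}$. Hence Corollary 4.1 holds for noise-free subsampling with $m'=\lfloor\gamma^4m/(1120\Lambda)\rfloor$.
2. Let $n=2^b$ with $b\ge10$, and let $3\le\Lambda\le b$. There is a task on which a noisy scheme predicts correctly and certifies $\lfloor\Lambda n/(80b)\rfloor$ records at $\theta_b=e^{-\Lambda}$. Any noise-free scheme with correct votes of at least $2/3$ on this task certifies at most $5n/b$.

*Proof of part 1.* The kernel $W$ of Lemma 4.2 has $h(W)\le70\operatorname{cost}(\mathcal M)/\gamma^2$, and all records are adjacent. Apply Theorem 4.2 with $J=1$ and constant $Y_0$, followed by Lemmas 4.2 and 3.1. ∎

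For $\varepsilon_{\rm f}=0$, the same argument with $Y_0=x$ shows that label noise can be replaced by keeping all features and erasing labels.

## 6 Conclusion

Among schemes built from subsampling and coordinate-wise noise, no choice of rate or noise distribution improves on $\mathcal U_M$ by more than a polylogarithmic factor, on any task with constant vote margins. A larger improvement requires something else, such as noise that couples features or a mechanism that mixes records.

**Limitations and open questions.** The learner $G'$ comes from a minimax argument, and the constants and logarithms are too large to rank schemes at the scale of current experiments. We do not know the correct power of the logarithm, or whether the factor $d$ is necessary for $p>2$. We leave the test noise unchanged. Data-dependent certificates and mechanisms such as DP-SGD lie outside our comparison.

## A Deferred proofs

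### A.1 Proof of Lemma 3.1

Let $\nu,\nu'$ be the laws of the learner's input before and after an attack.

For part 1, let the attack replace $m$ copies of $z$ by an adjacent record $z'$, and put $\eta=H^2(\phi(z),\phi(z'))$. Then $1-H^2(\nu,\nu')$ equals $(1-q\eta)^m$ under Poisson subsampling and $(1-m\eta/n)^k$ under bagging. Both are at most $e^{-qm\eta}$.

Suppose $qm\eta\ge\Lambda$. The set $E$ on which the density of $\nu'$ exceeds that of $\nu$ satisfies
$$\nu(E)+\nu'(E^c)=1-\mathrm{TV}(\nu,\nu')\le\theta_b<1/2 .$$
Consider the learner that votes $c'\ne c$ on $E$ and $c$ elsewhere. It meets the bounds $(\theta_a,\theta_b)$ before the attack and predicts $c'$ after it, a contradiction. So $qm\eta<\Lambda$, and we take the supremum over $z\sim z'$.

For part 2, corrupted records are drawn at most $qm$ times in expectation. Hence $H^2(\nu,\nu')\le qm\,h(\phi)$, and we use $\mathrm{TV}\le\sqrt2H$. ∎

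### A.2 Proof of Lemma 4.2

**Repeated draws.** We choose $D$ so that applying $W$ to every record yields $R$ independent runs of $\mathcal M$, except with probability at most $1/R$.

For Poisson subsampling, take $D\sim\operatorname{Binom}(R,q)$. Assign the copies of each record to a uniformly random set of $D$ of the $R$ runs.

For bagging, take $D\sim\operatorname{Poisson}(10Rq)$ and list all released copies in random order. Given its length, this list consists of independent draws of a uniform index and its noised record. The length is $\operatorname{Poisson}(10Rk)$. By Chebyshev's inequality it falls below $Rk$ with probability at most $1/R$.

**Bayes risk.** Let $\widetilde x$ be the noised test point. Let $F(S,\widetilde x)$ be the expectation of $G$ over the training randomness of $\mathcal M$. We estimate $F$ by a probability vector under squared Euclidean loss, which is at most 2.

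Fix a prior on $\mathcal W_0$. Averaging $G$ over $R$ independent runs has risk at most $1/R$. So the Bayes risk given $\widetilde x$ and the outputs of $W$ is at most $3/R$. Lemma 4.1, applied to each component of $F$ with $\Xi=\widetilde x$, gives the same bound for $\widetilde V$. Replacing $\widetilde V$ by the post-processing of $V$ changes the joint law by at most $1/R$ in total variation. Hence the Bayes risk under $V$ is at most $5/R$.

**Minimax.** For a learner $G'$ based on $V$, put $\mathcal R_w(G')=\mathbb E_w\|G'-F\|_2^2$. The vectors in $\mathbb R^{\mathcal W_0}$ that lie coordinate-wise above some $\mathcal R(G')$ form a convex set, because the loss is convex. If this set missed $\{r:\max_wr_w<6/R\}$, a separating hyperplane would give a prior with Bayes risk at least $6/R$.

So some $G'$ has $\mathcal R_w(G')<6/R\le\gamma^2$ for all $w\in\mathcal W_0$. Since $\mathbb E_wF=\overline G_{\mathcal M}(w)$, Jensen's inequality completes the proof. ∎

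### A.3 Proof of Theorem 4.1

Define
$$\lambda(t)=\max\{1/d,\ (t/\varepsilon_*)^{p_*},\ (t/\varepsilon_*)^2\}.$$
This function is nondecreasing, and $\lambda(t)/t^2$ is nonincreasing. For $u\ge1/d$, the number $\sigma(u)$ is the largest $t$ with $\lambda(t)=u$.

**Part 1.** For $U$ uniform and $b\ge1/(nd)$,
$$\mathbb E\min\{1,b/U\}\le b\,(1+\ln(nd))\le bL.\tag{3}$$
Condition on $A>1$, and consider a feature shifted by $t$. If $u=AU_i\ge\lambda(t)$, then $\sigma(u)\ge t$, so $t^2/\sigma(u)^2\le\lambda(t)/u$. In all cases, therefore, this feature contributes at most $\min\{1,\lambda(t)/(AU_i)\}$ to $H^2$. By (3), its average contribution is at most $L\lambda(t)/A$.

For adjacent records, the shifts satisfy $\sum_i\lambda(t_i)\le1+\sum_i(t_i/\varepsilon_*)^{p_*}\le2$. The label contributes at most $1/A$. So $H^2\le\min\{1,3L/A\}$ given $A$, and this also holds when $A\le1$. Applying (3) to $U_0$ gives $3L^2/M$.

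**Gaussian ladders.** The remaining parts use the following construction. Put $K=\sqrt{8L}$, and take $R\le7/\gamma^2$, $D$ and $W$ from Lemma 4.2.

Given scales $s_0\ge\dots\ge s_{J-1}>0$, let $Y_j=x+B(s_j^2)$ for $j<J$, where $B$ is a standard Brownian motion. An observation of $x$ under independent Gaussian noise of known scales at most $s_T$ can be converted into $(Y_0,\dots,Y_T)$ by adding more noise.

The *truncated* ladder conditions $B$ on $\|B(s_j^2)\|_\infty\le Ks_j$ for all $j<J$. Its $j$th observation confines each feature to an interval of length $2Ks_j$. If $J\le2L$, truncation for all $d$ features changes the law by at most
$$2dJe^{-K^2/2}\le4dLe^{-4L}\le1/(nR)\tag{4}$$
in total variation. The last step uses $nd/\gamma^2\le e^{2(L-1)}$, $L\le e^{L-1}$ and $28e^{-4}<1$.

**Part 2.** We first show that if $h(\phi)\le1/2$, then
$$\omega(t):=\sup_{|x-x'|\le t}H^2(\phi_{\mathcal X}(x),\phi_{\mathcal X}(x'))\le8h(\phi)\lambda(t).\tag{5}$$
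For $t\le\varepsilon_{\rm f}$, the attacker can shift $r=\min\{d,\lfloor(\varepsilon_{\rm f}/t)^p\rfloor\}$ features of one record by up to $t$ each. For $p=\infty$ we read this as $r=d$. So $(1-\omega(t))^r\ge1-h(\phi)$, which gives $\omega(t)\le2h(\phi)/r$. The triangle inequality gives $\omega(t)\le4(t/s)^2\omega(s)$ for $t\ge s$. There are two cases.

- If $p\le2$, then $r\ge1/(2\lambda(t))$ for $t\le\varepsilon_{\rm f}$. For larger $t$, use $s=\varepsilon_{\rm f}$.
- If $p>2$, put $s=\varepsilon_{\rm f}d^{-1/p}=\varepsilon_*/\sqrt d$. Then $r=d$ for $t\le s$. For larger $t$, use this $s$.

In both cases (5) follows.

Next, realize $D$ as a nonincreasing function of the record's variable $U_0$. Monotonicity gives $U_0D\le\mathbb ED\le10Rq$. With $\beta=8Dh(\phi)$, we obtain
$$\beta A\le80RM\operatorname{cost}(\mathcal M)\le560c_0/L^2.\tag{6}$$
We compare $\mathcal U_M$ with $W$ conditionally on $U_0$, which fixes both $A$ and $D$. If $D=0$ or $A\le1$, the comparison is trivial. Otherwise (6) forces $h(\phi)\le1/2$. By (5), $D$ noisy copies of one feature then have squared Hellinger distance at most $\beta\lambda(t)$ at shift $t$.

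For feature $i$, let $J$ be the least integer with $A2^{-J}<1/d$, so that $J\le2L$. Put $s_j=\sigma(A2^{-j})$, and let $T$ be the largest $j\le J$ with $U_i\le2^{-j}$. Then $\pi_j=2^{-j}$. The released feature has noise scale at most $s_T$, and it is exact if $T=J$. So it can be converted into the Gaussian ladder. For the truncated ladder we may take
$$\omega_{j-1}=\beta\lambda(2Ks_{j-1})\le4K^2\beta A\,2^{-(j-1)} .$$
By (6),
$$8J\omega_{j-1}\le1024L^2\beta A\,2^{-j}\le2^{-j}.$$
Theorem 4.2 shows that the truncated ladder dominates the $D$ copies of this feature.

If $\varepsilon_{\rm l}=0$, the label is released. If $\varepsilon_{\rm l}=1$, any two labels give distance at most $Dh(\phi)$ under $D$ copies of the label noise. Our scheme releases the label with probability $1/A\ge8Dh(\phi)$, by (6). So Theorem 4.2 applies with $J=1$.

Let $\widetilde V$ release $U_0$, the truncated ladders and the label output, or the whole record when $A\le1$. Lemma 4.1, applied conditionally on $U_0$, gives $\widetilde V\succeq W$. By (4), Lemma 4.2 applies.

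**Part 3.** Assume $M>1$, since $\mathcal U_1$ releases everything. We have
$$h(W)\le10R\operatorname{cost}(\mathcal M)\le70c_0/(\kappa ML^2).$$
Now use one ladder for the whole record. Put $J=\lceil\log_2M\rceil\le2L$ and $s_j=\varepsilon_*\sqrt{M2^{-j}}$ for $j<J$. Let $Y_J$ be the record, and include the label in $Y_0$ if $\varepsilon_{\rm l}=0$.

Let $T$ be the largest $j\le J$ with $U_0\le2^{-j}$. If $T=J$, the record is released exactly. Otherwise all its noise scales are at most $s_T$. So the output of $\mathcal U_M$ can be converted into this ladder.

After truncation, two records compatible with $Y_0,\dots,Y_j$ have features at $\ell_p$ distance at most
$$2Ks_jd^{1/p}=2K\varepsilon_{\rm f}\sqrt{\kappa M2^{-j}}.$$
They are joined by at most $3K\sqrt{\kappa M2^{-j}}$ adjacent steps. Thus we may take $\omega_j=9K^2\kappa M2^{-j}h(W)$, which gives
$$8J\omega_{j-1}\le161280\,c_0\,2^{-j}\le2^{-j}.$$
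Theorem 4.2, (4) and Lemma 4.2 complete the proof. ∎

## B Tightness of the results

The test point is fixed throughout this appendix.

### B.1 Proof of Theorem 5.1

Put $r=\lceil\log_28n\rceil$. In each input, all labels are equal, $x_1\in\{0,\sqrt n\}$, and $x_2,\dots,x_n\in\{0,\dots,r\}$ share a parity. The designated class is this parity plus $\mathbf 1[x_1\ne0]$, modulo 2.

For part 1, keep every record. Release its feature exactly, with a flag, with probability $10/n$. Otherwise add $\mathcal N(0,n/100)$. This coordinate-wise scheme has cost $O(1/n)$. It determines both bits with probability at least $0.99$. Apply Theorem 4.1 with $\gamma=0.1$ and $M=\Theta(n/L^2)$, followed by Lemma 3.1(2).

For part 2, consider Gaussian noise of scale $s$ at rate $q$. Changing $x_1$ must move a vote by $1/3$, and record 1 is drawn with probability at most $q$. So $q\ge1/3$.

Let $\mu_0,\mu_1$ be $\operatorname{Binom}(r,1/2)$ conditioned on each parity. Then
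$$\mu_0-\mu_1=2^{1-r}\sum_j(-1)^j\binom rj\delta_j .$$
Let $\varphi_\tau$ be the centered Gaussian density of scale $\tau\ge\sqrt r$. Bounding the $r$th finite difference by the $r$th derivative, and using the $L^2$ norm $\sqrt{r!}$ of the $r$th Hermite polynomial, gives
$$\mathrm{TV}(\mu_0*\varphi_\tau,\mu_1*\varphi_\tau)\le2^{-r}\|\varphi_\tau^{(r)}\|_1\le2^{-r}\sqrt{r!}/\tau^r\le2^{-r}.$$

Suppose $s\ge r$. The probability that some record is drawn more than $r$ times is at most $n/(r+1)!\le n2^{-r}$. Otherwise the mean of each drawn record's copies is sufficient for its feature and has noise scale at least $\sqrt r$.

Fix $x_1$, and draw $x_2,\dots,x_n$ independently, either all from $\mu_0$ or all from $\mu_1$. The two resulting output laws are within total variation $2n2^{-r}\le1/4$. Correct votes of $2/3$ require at least $1/3$. Hence $s<r$, and the cost is at least $\frac13(1-e^{-1/(8r^2)})$. Lemma 3.1(1) finishes the proof. ∎

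### B.2 Proof of Theorem 5.2

Put $r=\lceil\sqrt{20/(d^{2/p}h)}\,\rceil$. Give the first record the features $r\varepsilon_{\rm f}X$ with $X\in\{0,1\}^d$, and fix the other records. By the Gilbert–Varshamov bound, there is a binary linear code with distance at least $d/4$ and at least $2^{d/6}$ words. Distinct words in one of its cosets give features at $\ell_p$ distance at least $\Delta=r\varepsilon_{\rm f}(d/4)^{1/p}$.

Fix a coset $\Gamma$ and a coloring $\chi:\Gamma\to\{\pm1\}$. Let $P$ be the set of feature vectors colored $-1$, and put
$$\vartheta(x)=\frac\pi2\min\{1,\operatorname{dist}_p(x,P)/\Delta\}.$$
Consider the scheme that keeps every record and releases a $\operatorname{Bernoulli}(\sin^2\vartheta(x))$ bit. It reveals $\chi(X)$ exactly on $\Gamma$. Since $H^2=1-\cos(\vartheta(x)-\vartheta(x'))$, its cost is at most
$$\tfrac12(\pi\varepsilon_{\rm f}/2\Delta)^2\le20/(r^2d^{2/p})\le h.$$

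Let $\mathcal M'$ be the simulating scheme, with output $Y$ whose law given $X$ is $V_X$. For every $\Gamma$ and $\chi$, some learner predicts $\chi(X)$ from $Y$ with probability at least $3/4$. Take $X$ uniform on $\Gamma$, and average over uniformly random $\chi$:
$$\tfrac12\le\mathbb E\Big|\sum_x\chi(x)\Pr[x\mid Y]\Big|\le\Big(\mathbb E\sum_x\Pr[x\mid Y]^2\Big)^{1/2}\le\Big(\mathbb E\max_x\Pr[x\mid Y]\Big)^{1/2}.$$
So $X$ can be recovered from $Y$ and its coset with probability at least $1/4$. For $X$ uniform on the cube, Fano's inequality and the chain rule give
$$I(X;Y)\ge(d/24-1)\ln2.$$

The logarithmic Sobolev inequality on the cube (Gross, 1975) states that
$$\operatorname{Ent}(f^2)\le\tfrac12\sum_i\mathbb E\,(f(X)-f(X\oplus e_i))^2 .$$
Apply it to the square root of the density of $V_X$ at each output, and integrate over outputs. This gives
$$I(X;Y)\le\sum_i\mathbb E\,H^2(V_X,V_{X\oplus e_i})\le d\,r^2\operatorname{cost}(\mathcal M'),$$
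because flipping one bit takes $r$ adjacent steps. Thus $\operatorname{cost}(\mathcal M')=\Omega(1/r^2)=\Omega(\min\{1,d^{2/p}h\})$. ∎

### B.3 Proof of Theorem 5.3, part 2

Index the records by $i\in\mathbb F_2^b$, and fix their features. For each $a\in\mathbb F_2^b$, form an input in which record $i$ has label $\langle a,i\rangle$. Its designated class is $a_1$.

**With noise.** Keep every record, discard its features, and flip its label with probability $(1-\beta)/2$, where $\beta^2=8b/n\le1/5$. Two label vectors differ in $n/2$ positions. By Hoeffding's inequality, nearest-codeword decoding fails with probability at most $2^be^{-\beta^2n/4}\le e^{-\Lambda}$.

Each changed label multiplies $1+\chi^2$ between the output laws by $1+4\beta^2/(1-\beta^2)\le e^{5\beta^2}$. By Cauchy–Schwarz, a total wrong vote of at most $e^{-\Lambda}$ rises to at most $(e^{-\Lambda+5\beta^2m})^{1/2}$ under an attack on $m$ records. This is less than $1/2$ for $m\le\Lambda n/(80b)$.

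**Without noise.** For uniform $a$, the bit $a_1$ is uniform given the sample unless $e_1$ lies in the span of the drawn indices. Given $k$ draws, symmetry under invertible linear maps bounds the probability of this event by $2^k/n$. By Markov's inequality, its overall probability is at most $2qn/b+2^{-b/2}$. Correct votes of $2/3$ require it to be at least $1/3$, so $q\ge b/(7n)$.

Finally, a noise-free scheme cannot certify more than $(\ln2)/q$ records. Beyond that number, a planted record is drawn with probability greater than $1/2$, and a learner can switch its vote whenever it sees one. The certified radius is therefore at most $5n/b$. ∎
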